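# Sharp Dimension Limits of the Cheap Bootstrap for Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cheap bootstrap of Lam and Wang builds confidence intervals for averaged stochastic gradient descent (SGD) from a few offline or online resample runs. Its guarantees concern a fixed dimension $d$, and with step sizes $\eta t^{-\alpha}$ the underlying error bound is informative only for $d\ll n^{\alpha/2-1/4}$. We determine the exact exponents. For losses whose gradients have $s$ bounded derivatives, the offline method is valid up to $d=n^{\alpha-1/2}$. At the usual confidence levels, the online method is valid up to $d=n^{\min\{\alpha-1/s,\,\alpha/2\}}$, although the central limit theorem that motivates it fails earlier when $s\ge3$. Above these exponents, worst-case coverage tends to zero. We also prove a lower bound for every procedure that examines the loss only along SGD trajectories: valid intervals need length of order $n^{-1/2}+(dn^{-\alpha})^{s/2}$, even with $e^{o(d)}$ resample runs. This order is attained with $\lceil s/2\rceil$ runs.

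## 1. Introduction

Let $x^*$ minimize $H(x)=\mathbb E_{\zeta\sim P}[h(x,\zeta)]$ over $\mathbb R^d$. Given i.i.d. data $\zeta_1,\dots,\zeta_n$, averaged SGD computes
$$x_t=x_{t-1}-\eta_t\nabla h(x_{t-1},\zeta_t),\qquad \bar x_n=\frac1n\sum_{t=1}^n x_t,\qquad \eta_t=\eta t^{-\alpha}.$$
Lam and Wang (2026) give two confidence intervals for the coordinates of $x^*$, the cheap offline bootstrap (COfB) and the cheap online bootstrap (COnB). Both follow the approach of Lam (2022) and need only a fixed number $B$ of extra runs. Since neither stores a $d\times d$ matrix, they are most attractive when $d$ is large. We ask how large $d$ can be, and whether any other use of SGD runs could do better.

### 1.1 Existing Results and Challenges

Lam and Wang prove asymptotically exact coverage for fixed $d$. Their Berry–Esseen bound, adapted from Shao and Zhang (2022), scales as $d^2n^{1/2-\alpha+\epsilon}$, which leads them to identify $n^{\alpha/2-1/4}$ as a limit on the dimension. An upper bound on the error cannot show that a method fails, however, and it does not distinguish the two methods.

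Related work gives sufficient conditions in other settings. Lam and Liu (2023) study the cheap bootstrap in growing dimension, Agrawalla et al. (2023) treat high-dimensional least-squares SGD, and Sheshukova et al. (2025) bound the error of the multiplier bootstrap for SGD.

Existing optimality results address different questions. He and Lam (2024) show that the cheap bootstrap is optimal among homogeneous unbiased intervals, assuming that the runs obey a centered central limit theorem. Belomestny et al. (2026) bound from below the joint error of Gaussian approximation and covariance estimation for averaged SGD. They note that this does not bound the coverage error of every interval procedure.

The difficulty in high dimension is bias. The iterates stay at distance about $\sqrt{d\eta_t}$ from $x^*$. The nonlinearity of the gradient at that distance can shift one coordinate by order $d\eta_t$, and averaging does not remove the shift.

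### 1.2 Our Contributions

First, we find the dimension exponents of COfB and COnB, with matching counterexamples. Offline runs reproduce the bias of the original run, so their deviations from it miss the bias. Online runs double the leading bias, so their deviations contain one copy of it. An inequality for noncentral Student ratios then shows that coverage is preserved.

Second, we find the optimal interval length over all trajectory-based procedures. This class contains both cheap methods, the delta and batch mean methods (Chen et al., 2020), random scaling (Lee et al., 2022), the online bootstrap (Fang et al., 2018) and HiGrad (Su and Zhu, 2018). The obstruction is a ball around $x^*$ that no run enters, inside which the minimizer can be moved undetected.

| Critical exponent $\beta$ for $d=n^\beta$ | $s=2$ | $s=3$ | $s\ge4$ |
|---|---|---|---|
| Error bound of Lam and Wang | $\alpha/2-1/4$ | $\alpha/2-1/4$ | $\alpha/2-1/4$ |
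| Validity of COfB | $\alpha-1/2$ | $\alpha-1/2$ | $\alpha-1/2$ |
| Validity of COnB | $\alpha-1/2$ | $\min\{\alpha-1/3,\alpha/2\}$ | $\alpha/2$ |
| Existence of valid trajectory-based intervals of length $O(n^{-1/2})$ | $\alpha-1/2$ | $\alpha-1/3$ | $\alpha-1/s$ |

*Table 1: The last three rows are proved in this paper, in both directions.*

Several tools are borrowed. The first-order linearization is that of Polyak and Juditsky (1992). Poisson equations and Richardson extrapolation were used for constant-step SGD by Dieuleveut et al. (2020). Modifying a function where it is not queried goes back to Nemirovski and Yudin (1983), and integrating coverage to bound length goes back to Pratt (1961). Our rate parallels the rate $n^{-1/2}+(d/n)^{s/2}$ for smooth functionals of a Gaussian mean (Koltchinskii and Zhilova, 2021), with the step size replacing $1/n$ in the second term.

## 2. Methodology

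Fix $\alpha\in(1/2,1)$ and $\eta\in(0,1]$. All runs start at $x_0$ and follow $x_t=x_{t-1}-\eta_tg_t$. There are two kinds.

- A **multiplier run** has $g_t=W_t\nabla h(x_{t-1},\zeta_t)$. The $W_t\ge0$ are i.i.d., independent of the data, and have a fixed law with mean one and finite moments of all orders. Write $w=\mathbb EW^2$.
- A **resampled run** has $g_t=\nabla h(x_{t-1},\zeta_{i_t})$, with independent indices uniform on $\{1,\dots,n\}$. Here we set $W_t=1$ and $w=1$.

The original run is the multiplier run with $W\equiv1$. COfB adds $B$ resampled runs. COnB adds $B$ multiplier runs with standard exponential multipliers, so that $w=2$. In both cases the added runs are conditionally independent given the data. If their averages are $x^{*1},\dots,x^{*B}$, the interval for coordinate $i$ is
$$(\bar x_n)_i\pm q\Big(\frac1B\sum_{b=1}^B(x^{*b}-\bar x_n)_i^2\Big)^{1/2},\qquad q=t_{B,1-\gamma/2}.\tag{1}$$
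For COnB with $B\ge2$, we also consider the corrected interval
$$\Big(2\bar x_n-\frac1B\sum_{b=1}^Bx^{*b}\Big)_i\pm t_{B-1,1-\gamma/2}\sqrt{1+1/B}\;\hat\sigma_i,\tag{2}$$
where $\hat\sigma_i^2$ is the unbiased sample variance of the $(x^{*b})_i$.

A **trajectory-based procedure** performs $e^{o(d)}$ runs of at most $n$ steps. Each is a resampled run, or a multiplier run on the data in some order, with a multiplier law from a fixed finite list. Orders, indices and multipliers may be dependent across runs, but are drawn independently of the data and without reference to the problem. The procedure observes these variables, all iterates, and the values and all derivatives of every $h(\cdot,\zeta_j)$ at every iterate. Its interval is any measurable, possibly randomized, function of these observations.

## 3. Main Theoretical Guarantees

Fix an integer $s\ge2$ and a constant $K\ge2$. We use Euclidean and operator norms, and write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Let $\mathcal P_s(d)$ be the class of problems $(h,P,x_0)$ in dimension $d$ that satisfy the following assumptions.

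**Assumption 1.** The function $h(\cdot,\zeta)$ is $C^{s+1}$. Everywhere, $K^{-1}I\preceq\nabla^2h\preceq KI$ and $\|\nabla^kh\|\le K$ for $3\le k\le s+1$.

**Assumption 2.** We have $\|x_0-x^*\|\le K$. For every unit vector $u$, the noise $\xi=\nabla h(x^*,\zeta)$ satisfies $\mathbb E(u^\top\xi)^2\ge1/K$ and $\|u^\top\xi\|_p\le Kp$ for all $p\ge2$.

For $s=2$, these are dimension-free counterparts of the conditions of Lam and Wang. We impose smoothness globally and assume moments of all orders, whereas they use a locally Lipschitz Hessian and fourth moments.

Throughout, $d=\lceil n^\beta\rceil$ with $\beta>0$, while $B\ge1$ and $\gamma\in(0,1)$ are fixed. *Worst-case coverage* is the infimum of the coverage probability over $\mathcal P_s(d)$ and over coordinates. Define
$$\beta_{\rm off}=\alpha-\frac12,\qquad \beta_{\rm on}=\min\Big\{\alpha-\frac1s,\ \frac\alpha2\Big\}.$$

**Theorem 1.** *As $n\to\infty$, the following hold.*

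*(a) If $\beta<\beta_{\rm off}$, the coverage of both COfB and COnB tends to $1-\gamma$, uniformly over problems and coordinates.*

*(b) If $\beta<\beta_{\rm on}$ and $q^2>3B/(B+2)$, the worst-case coverage of COnB tends to $1-\gamma$.*

*(c) The worst-case coverage of COfB tends to $0$ if $\beta>\beta_{\rm off}$, and that of COnB tends to $0$ if $\beta>\beta_{\rm on}$. This remains true with any constant in place of $q$.*

The condition on $q$ holds for every $B$ when $\gamma\le0.083$, since then $q>\sqrt3$. Between the two exponents, COnB may keep its coverage by becoming wide. The corrected interval avoids this using the same runs.

**Corollary 2.** *If $B\ge2$ and $\beta<\beta_{\rm on}$, interval (2) has length $O_P(n^{-1/2})$ and coverage tending to $1-\gamma$, uniformly over problems and coordinates.*

The next theorem determines how much any further correction can achieve.

**Theorem 3.** *Let $\beta<\alpha$ and $L_n=n^{-1/2}+(dn^{-\alpha})^{s/2}$. There are constants $c,C>0$ such that the following hold.*

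*(a) Every trajectory-based procedure with worst-case coverage at least $1-\gamma-o(1)$ has expected length at least $cL_n$ for large $n$. This holds at the quadratic problem*
$$h_0(x,\zeta)=\tfrac12\|x\|^2-\zeta^\top x,\qquad \zeta\sim N(0,I_d),\tag{3}$$
*with $\|x_0\|=1$.*

*(b) For large $n$, a trajectory-based procedure with $\lceil s/2\rceil$ multiplier runs has worst-case coverage at least $1-\gamma$ and length at most $CL_n$.*

Thus, for $s=2$, both cheap methods reach the largest dimension exponent at which valid trajectory-based intervals of length $O(n^{-1/2})$ exist. Interval (2) does so whenever $s\le2/\alpha$.

For the value $\alpha=0.501$ used by Lam and Wang and $s\ge4$, the offline and online exponents are $0.001$ and $0.2505$. Their equicorrelated logistic experiment with $d=200$ and $B=10$ shows a similar contrast, although it lies outside our assumptions. COfB with averaging covers 71.4% of the time, while COnB covers 95.9% with intervals three times as long.

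Theorem 1 makes no claim about either method exactly at its own critical exponent. Theorem 3 does not cover methods that evaluate gradients elsewhere, for example at the running average.

## 4. Ideas behind the Main Guarantees

We proceed through a linearization, a second-order expansion and two constructions. The supporting estimates and Theorem 3(b) are proved in the appendix.

Write $e_t=x_t-x^*$, $G=\nabla^2H(x^*)$, $\xi_t=\nabla h(x^*,\zeta_t)$, and
$$\rho_t=\sqrt{d\eta_t},\qquad T=\lceil d^{1/\alpha}\rceil,$$
with $\eta_0=\eta_1$. Then $\rho_t\le1$ for $t\ge T$. Let $v$ be the coordinate vector of interest, $u=G^{-1}v$, and $\sigma^2=\mathbb E(u^\top\xi)^2$. The assumptions bound $\sigma$ away from zero and infinity. Constants never depend on $n$ or on the problem. The symbols $O_{L^p}$ and $o_{L^p}$ refer to bounds in $L^p$ norm.

### 4.1 Exact Coverage via a Directional Linearization

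Set $\tilde\xi_t=W_t\xi_t$ for a multiplier run and $\tilde\xi_t=\xi_{i_t}$ for a resampled run. Let $\mathbb E_{t-1}$ condition on the past, and for a resampled run also on all the data. Decompose
$$g_t=Ge_{t-1}+\tilde\xi_t+m_t+r_t,\qquad r_t=\mathbb E_{t-1}[g_t-\tilde\xi_t]-Ge_{t-1}.\tag{4}$$
Then $m_t$ is a martingale difference.

**Proposition 4.** *If $\beta<1/2$, both kinds of run satisfy $\|r_t\|_2\le C\rho_t^2$ and*
$$v^\top(\bar x_n-x^*)=-\frac1n\sum_{t=1}^nu^\top(\tilde\xi_t+r_t)+o_{L^1}(n^{-1/2}).$$

**Proof of Theorem 1(a).** Take any sequence of problems and coordinates. The terms $r_t$ contribute $O_{L^1}(\rho_n^2)=o_{L^1}(n^{-1/2})$. With a superscript $b$ marking the added runs, we have
$$\frac1{\sigma\sqrt n}\sum_{t=1}^n\big(u^\top\xi_t,\ u^\top(\tilde\xi_t^1-\xi_t),\dots,u^\top(\tilde\xi_t^B-\xi_t)\big)\Rightarrow N(0,I_{B+1}).\tag{5}$$
For COnB this is Lyapunov's theorem. For COfB, apply that theorem to the first entry, and conditionally on the data to the others. This is justified because the empirical variance of the $u^\top\xi_t/\sigma$ tends to one in probability and their empirical third absolute moment is $O_P(1)$. The Student ratio underlying (1) therefore converges to $t_B$. ∎

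### 4.2 From Bias Doubling to Conservative Coverage

Above $\beta_{\rm off}$ the bias matters. Up to $\beta_{\rm on}$, it is proportional to the second moment of the multipliers.

**Proposition 5.** *If $\beta<\beta_{\rm on}$, there is a deterministic $\lambda_n$, depending on the problem and coordinate but not on the multiplier law, such that every multiplier run satisfies*
$$v^\top(\bar x_n-x^*)=w\lambda_n-\frac1n\sum_{t=1}^nW_tu^\top\xi_t+o_{L^1}(n^{-1/2}).$$

The original error and each online deviation thus have the same shift $\lambda_n$. The next lemma shows that a common shift cannot reduce coverage. Its limiting case $B=\infty$, with threshold $\sqrt3$, appears in Kaplan and Liu (2024).

**Lemma 6.** *Let $X_0,\dots,X_B$ be i.i.d. $N(\delta,1)$, and let $\pi(\delta)=\mathbb P(X_0^2\le q^2B^{-1}\sum_{b=1}^BX_b^2)$. If $q^2\ge3B/(B+2)$, then $\pi$ is nondecreasing in $|\delta|$.*

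**Proof.** By symmetry, take $\delta>0$. Let $Y=\|(X_1,\dots,X_B)\|$, and let $p$ and $p_0$ be the densities of $Y$ and $|X_0|$. For $\vartheta$ uniform on the unit sphere of $\mathbb R^B$, put $M(\kappa)=\mathbb Ee^{\kappa\vartheta_1}$ and $A=M'/M$. The divergence theorem gives
$$\partial_\delta\mathbb P(Y>y)=p(y)\sqrt B\,A(\delta\sqrt By),\qquad \partial_\delta\mathbb P(|X_0|>y)=p_0(y)\tanh(\delta y).$$
By independence, with $\kappa=\delta\sqrt By$,
$$\pi'(\delta)=\int_0^\infty p(y)\,p_0(qy/\sqrt B)\,\big[qA(\kappa)-\tanh(q\kappa/B)\big]\,dy.$$
It suffices to prove $A\ge a$, where $a(\kappa)=q^{-1}\tanh(q\kappa/B)$.

Since $M''+(B-1)M'/\kappa=M$, we have $A'=1-A^2-(B-1)A/\kappa$. Put $z=q\kappa/B$ and $\tau=\tanh z$. Then
$$B\Big[1-a^2-\frac{B-1}\kappa a-a'\Big]=(B-1)\Big(1-\frac\tau z\Big)-\tau^2\Big(\frac B{q^2}-1\Big).\tag{6}$$
The hypothesis gives $B/q^2-1\le(B-1)/3$. Moreover,
$$z=\sum_{k\ge0}\frac{\tau^{2k+1}}{2k+1}\ge\sum_{k\ge0}\frac{\tau^{2k+1}}{3^k}=\frac{\tau}{1-\tau^2/3}.$$
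Hence (6) is nonnegative, and $(A-a)'\ge-(A+a+(B-1)/\kappa)(A-a)$. Multiplying by $\kappa^{B-1}\exp\int_0^\kappa(A+a)$ and using $A(0)=a(0)=0$ gives $A\ge a$. ∎

**Proof of Theorem 1(b) and Corollary 2.** By Proposition 5 and (5), the original error and the $B$ deviations, scaled by $\sqrt n/\sigma$, equal
$$\delta_n+Z_{0,n},\ \dots,\ \delta_n+Z_{B,n},$$
where $\delta_n=\sqrt n\lambda_n/\sigma$ and $(Z_{b,n})_b\Rightarrow N(0,I_{B+1})$.

Pass to a subsequence on which $|\delta_n|$ converges in $[0,\infty]$. If the limit is finite, Lemma 6 gives limiting coverage at least $\pi(0)=1-\gamma$. If it is infinite, the absolute Student ratio tends to $1<q$, so coverage tends to one. For problem (3) we have $r_t=0$, and coverage tends to $1-\gamma$ by Proposition 4 and (5). This proves (b).

In (2), $\delta_n$ cancels from both the center and the sample variance. The scaled error converges to $Z_0-B^{-1}\sum_{b\ge1}Z_b$, where the $Z_b$ are independent standard normals. This has variance $1+1/B$ and is independent of the sample variance of $Z_1,\dots,Z_B$. The limiting pivot is $t_{B-1}$. ∎

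### 4.3 From Shared Bias to Vanishing Coverage

We first record some facts about problem (3). Put $z_t=\eta_tW_t$ and $\Pi_t=\prod_{k\le t}(1-z_k)$. Given the multipliers and indices,
$$x_t\sim N(\Pi_tx_0,\ \nu_tI).\tag{7}$$
For a multiplier run, $\nu_0=0$ and $\nu_t=(1-z_t)^2\nu_{t-1}+z_t^2$. Let $\nu_t^\circ$ be the value for $W\equiv1$. In a resampled run the draws have nonnegative coefficients with sum at most one, and two draws share an index with probability $1/n$. Therefore
$$\nu_t\ge\nu_t^\circ,\qquad \mathbb E(\nu_t-\nu_t^\circ)\le1/n.\tag{8}$$

For a multiplier run, let $\Delta_t=\nu_t/\eta_t-w/2$. Its increment has conditional mean $-2\eta_t\Delta_{t-1}+o(\eta_t)(1+|\Delta_{t-1}|)$ and conditional second moment $O(\eta_t^2)(1+\Delta_{t-1}^2)$. Thus $\mathbb E\Delta_t^2\le(1-\eta_t)\mathbb E\Delta_{t-1}^2+o(\eta_t)$ for large $t$, so $\mathbb E\Delta_t^2\to0$. With (8), this gives for both kinds of run
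$$\nu_t/\eta_t\to w/2\quad\text{in probability as }t\to\infty,\ t\le n.\tag{9}$$

Now fix smooth compactly supported functions $f_1,f_2$. Let $f_1\ge0$ be nonzero and supported in $[1,2]$, and let $f_2(y)=y$ on $[0,1]$. Set
$$h=h_0-a_1V_1-a_2V_2,\qquad V_j(x)=(x)_1f_j(\|x\|^2),\qquad x_0=0,\tag{10}$$
where $a_1,a_2\to0$ as $n\to\infty$. Every derivative of $V_j$ is bounded independently of $d$, so this problem lies in $\mathcal P_s(d)$ for large $n$. It has $x^*=0$ and $G=I$. The term $V_1$ acts early in a run, while $V_2$ acts mainly at times of order $n$.

**Proposition 7.** *Let $\beta<1/2$. There are constants $A_1,A_2>0$ such that every run on (10) satisfies*
$$(\bar x_n)_1=a_1\frac Tn\big(A_1w^{1/\alpha}+o_P(1)\big)+a_2\rho_n^2\big(A_2w+o_P(1)\big)+O_P(n^{-1/2}).$$

**Proof.** Put $V=a_1V_1+a_2V_2$. For both kinds of run, $r_t=-\nabla V(x_{t-1})$. Proposition 4 gives
$$(\bar x_n)_1=\frac1n\sum_{t<n}\partial_1V(x_t)+O_P(n^{-1/2}).$$

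Let $y_t$ be the run on (3) with the same starting point and randomness. Then
$$x_t-y_t=(1-z_t)(x_{t-1}-y_{t-1})+z_t\nabla V(x_{t-1}).$$
We have $\|\nabla V(x)\|\le C(|a_1|+|a_2|)\|x\|$, so Lemmas 8 and 9 give $\|x_t-y_t\|_2\le C(|a_1|+|a_2|)\rho_t$. By (7) and (9), whenever $t\to\infty$ with $t\le n$,
$$\|x_t\|^2/\rho_t^2\to w/2,\qquad (x_t)_1/\rho_t\to0\qquad\text{in probability}.$$

Note that $\partial_1V_j(x)=f_j(\|x\|^2)+2(x)_1^2f_j'(\|x\|^2)$. For fixed $z>0$, it follows that in $L^1$,
$$\partial_1V_1(x_{\lfloor zT\rfloor})\to f_1(w\eta z^{-\alpha}/2),\qquad \rho_n^{-2}\,\partial_1V_2(x_{\lfloor zn\rfloor})\to wz^{-\alpha}/2\quad(z<1).$$
Indeed, the first variable is bounded, and by Lemma 9 the second has $L^2$ norm at most $Cz^{-\alpha}$. The first vanishes when $\|x_{\lfloor zT\rfloor}\|<1$, so Lemma 9 with $p=4$ bounds its $L^1$ norm by $C\min\{1,z^{-2\alpha}\}$.

We may therefore integrate the two limits over $z\in(0,n/T)$ and $z\in(0,1)$, respectively, by dominated convergence. This proves the claim with
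$$A_1=\int_0^\infty f_1(\eta z^{-\alpha}/2)\,dz,\qquad A_2=\frac1{2(1-\alpha)}.\qquad∎$$

**Proof of Theorem 1(c), first part.** Appending independent coordinates of type (3) keeps our examples in the class and leaves their first coordinate unchanged. We may therefore lower $\beta$ and assume $\beta<1/2$.

For COfB with $\beta>\alpha-1/2$, take $a_1=0$ and $a_2=1/\log n$. All $B+1$ averages have first coordinate $a_2A_2\rho_n^2(1+o_P(1))$. Their differences are negligible compared with their distance from zero, so coverage tends to zero.

For COnB with $\beta>\alpha/2$, take $a_1=1/\log n$ and put $\Lambda=a_1A_1T/n\gg n^{-1/2}$. Choose $a_2$ so that
$$a_2A_2\rho_n^2=-(2^{1/\alpha}-1)\Lambda.$$
Then $|a_2|\le C(T/n)^{1-\alpha}\to0$. For both $w=1$ and $w=2$, Proposition 7 gives first coordinate $\Lambda(2-2^{1/\alpha}+o_P(1))$. The constant is nonzero because $\alpha<1$, so coverage again tends to zero. The remaining case, $\alpha-1/s<\beta\le\alpha/2$, is treated below. ∎

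### 4.4 From an Unvisited Ball to the General Lower Bound

**Proof of Theorem 3(a).** Consider problem (3) with $\|x_0\|=1$. Put $N=\lceil C_0/\eta_n\rceil$ and $R^2=d/(4N)$. Here $C_0$ is chosen so that $5/C_0^2\le\frac12\mathbb E\min\{W^2,1\}$ for $W\equiv1$ and for every multiplier law in use. For large $n$ we have $N\ge d$ and $R\asymp\rho_n$.

*Step 1: no run becomes concentrated.* In (7), let $U_t=\Pi_t^2/d+\nu_t$. For a multiplier run, $U_0=1/d$ and
$$U_t=(1-z_t)^2U_{t-1}+z_t^2\ge\frac{U_{t-1}}{1+U_{t-1}}.$$
Hence $1/U_t$ increases by at most one per step.

Suppose $U_t<1/(2N)$. Then $t>N$, and $U_k<1/N$ for $t-N\le k\le t$. For the last $N$ steps,
$$U_k-U_{k-1}\ge z_k^2-2z_k/N\ge z_k^2/2-2/N^2.$$
Summing gives $\sum_kz_k^2\le5/N$. Since $z_k\ge\eta_nW_k$, this implies $N^{-1}\sum_kW_k^2\le5/C_0^2$. By Hoeffding's inequality applied to $\min\{W_k^2,1\}$, that event has probability at most $e^{-cN}$. It is impossible for $W\equiv1$, so by (8) a resampled run always has $U_t\ge1/(2N)$.

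*Step 2: no run enters the ball.* Rotate the mean in (7) so that its coordinates are equal. Conditionally, $\|x_t\|^2$ is then a sum of $d$ i.i.d. nonnegative variables with mean $U_t$ and second moment at most $3U_t^2$. Chernoff's bound, with $e^{-y}\le1-y+y^2/2$ for $y\ge0$, gives
$$\mathbb P(\|x_t\|^2\le dU_t/2)\le e^{-d/24}.$$
A union bound over $ne^{o(d)}$ iterates shows that, with probability $1-o(1)$, every iterate has norm greater than $R$.

*Step 3: move the minimizer.* Fix a smooth $\chi$ equal to one on $[0,1/4]$ and zero on $[1,\infty)$. Define
$$h_\theta(x,\zeta)=h_0(x,\zeta)-\theta\,(x)_1\,\chi(\|x\|^2/R^2),\qquad |\theta|\le c_1R^s.$$
The $k$th derivative of the added term has norm at most $C_k|\theta|R^{1-k}$. For small $c_1$, the problem therefore lies in $\mathcal P_s(d)$, and its minimizer is $(\theta,0,\dots,0)$.

Use the same data and randomness for every $\theta$. On the event of Step 2, induction on $t$ shows that all runs and all observations under $h_\theta$ equal those under $h_0$. The interval $\mathcal I$ for the first coordinate thus satisfies $\mathbb P_0(\theta\in\mathcal I)\ge1-\gamma-o(1)$, uniformly in $\theta$. Integrating over $\theta$,
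$$\mathbb E_0|\mathcal I|\ge2c_1R^s(1-\gamma-o(1)).$$

Finally, keep $h_0$ and shift the mean of $(\zeta)_1$ by $\theta$, with $|\theta|\le(1-\gamma)/\sqrt n$. This moves $(x^*)_1$ to $\theta$. By Pinsker's inequality, it changes the law of the data by at most $(1-\gamma)/2$ in total variation. The same integration gives $\mathbb E_0|\mathcal I|\ge cn^{-1/2}$. ∎

**Proof of Theorem 1(c), remaining case.** Let $\alpha-1/s<\beta\le\alpha/2$. Under $h_0$, Proposition 4 shows that both endpoints of the COnB interval are $O_P(n^{-1/2})$. With probability tending to one, the interval is the same under $h_\theta$ with $\theta=c_1R^s\gg n^{-1/2}$. It therefore misses $\theta$ with probability tending to one. ∎

## Appendix A. Useful Lemmas and Remaining Proofs

### A.1 Moment Bounds and Proof of Proposition 4

**Lemma 8.** *Suppose $y_t\ge0$ and $b_t>0$ satisfy $y_0\le Cb_0$, $b_{t-1}\le(1+C/t)b_t$, and*
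$$y_t\le(1-c\eta_t+C\eta_t^2)y_{t-1}+C\eta_tb_t.$$
*Then $y_t\le C'b_t$, where $C'$ depends only on $c,C,\eta,\alpha$.*

**Proof.** Since $1/t=o(\eta_t)$, beyond a fixed index we have $y_t/b_t\le(1-c\eta_t/2)\,y_{t-1}/b_{t-1}+C\eta_t$. The finitely many earlier ratios are bounded, and induction finishes the proof. ∎

**Lemma 9.** *For both kinds of run, all $t\le n$, all $p\ge2$ and every deterministic unit vector $a$,*
$$\|e_t\|_p\le C_p\rho_t,\qquad \|m_t\|_2\le C\rho_t,\qquad \|r_t\|_2\le C\rho_t^2,\qquad \|a^\top e_t\|_2\le C(\sqrt{\eta_t}+\rho_t^2).$$

**Proof.** Set $\bar\xi=0$ for a multiplier run and $\bar\xi=n^{-1}\sum_j\xi_j$ for a resampled run. Coordinatewise moment bounds give $\|\tilde\xi_t\|_p\le C_p\sqrt d$ and $\|\bar\xi\|_p\le C_p\sqrt{d/n}\le C_p'\rho_t$. Assumption 1 gives
$$\|g_t-\tilde\xi_t\|\le KW_t\|e_{t-1}\|,\qquad e_{t-1}^\top\mathbb E_{t-1}g_t\ge K^{-1}\|e_{t-1}\|^2-\|\bar\xi\|\|e_{t-1}\|.$$
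For even $p$,
$$\|e_t\|^p\le\|e_{t-1}\|^p-p\eta_t\|e_{t-1}\|^{p-2}e_{t-1}^\top g_t+C_p\big(\eta_t^2\|e_{t-1}\|^{p-2}\|g_t\|^2+\eta_t^p\|g_t\|^p\big).$$
Taking expectations and applying Young's inequality yields
$$\mathbb E\|e_t\|^p\le(1-c\eta_t+C\eta_t^2)\mathbb E\|e_{t-1}\|^p+C\eta_t\rho_t^p.$$
Lemma 8 gives the first bound, and the second follows from it.

For a multiplier run, $\|r_t\|\le K\|e_{t-1}\|^2$. A resampled run has the additional term $(G_n-G)e_{t-1}$, where $G_n$ is the empirical Hessian at $x^*$. The matrix $G_n-G$ is an average of centered i.i.d. matrices with Frobenius norm at most $K\sqrt d$. Thus $\|G_n-G\|_4\le C\sqrt{d/n}\le C'\rho_t$, which proves the third bound.

For the last bound, (4) gives
$$e_t=(I-\eta_tG)e_{t-1}-\eta_t(\tilde\xi_t-\bar\xi+m_t)-\eta_t\bar\xi-\eta_tr_t,$$
and $\|I-\eta_tG\|\le1-\eta_t/K+C\eta_t^2$. Split $e_t$ according to the three inputs, assign $e_0$ to the third part, and apply Lemma 8 to each.

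- The first input is a martingale difference whose covariance has norm at most $C(1+\rho_t^2)$. Its part has covariance norm at most $C\eta_t(1+\rho_t^2)\le C(\eta_t+\rho_t^4)$.
- The second part is a deterministic matrix of bounded norm applied to $\bar\xi$. Its component along $a$ is $O_{L^2}(n^{-1/2})$, and $n^{-1/2}\le C\sqrt{\eta_t}$.
- The third part is $O_{L^2}(\rho_t^2)$. ∎

If $\|Y_t\|_2\le C(\sqrt{\eta_t}+\rho_t^2)$ for $t_0\le t\le n$, then summation by parts and $\eta_{t+1}^{-1}-\eta_t^{-1}\le(t\eta_t)^{-1}$ give
$$\sum_{t=t_0+1}^n\frac{Y_{t-1}-Y_t}{\eta_t}=O_{L^2}(n^{\alpha/2}+d\log n).\tag{11}$$

**Proof of Proposition 4.** By (4),
$$v^\top e_{t-1}=\frac{u^\top(e_{t-1}-e_t)}{\eta_t}-u^\top(\tilde\xi_t+m_t+r_t).$$
Sum over $t$. The first sum on the right is $o_{L^2}(\sqrt n)$ by (11). The martingale $\sum_tu^\top m_t$ is $O_{L^2}(\sqrt n\rho_n)=o_{L^2}(\sqrt n)$. Replacing $e_{t-1}$ by $e_t$ on the left costs $O_{L^2}(1)$. ∎

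### A.2 A One-Step Expansion

Let $\mathcal C^\ell$ consist of the $C^\ell$ functions $f$ with $\|\nabla^kf(x)\|\le C(1+\|x-x^*\|)^C$ for $0\le k\le\ell$, where $C$ is uniform over problems and dimensions. Let $\Phi_\tau$ be the flow of $-\nabla H$, and define
$$\Gamma f(x)=\int_0^\infty\big[f(\Phi_\tau(x))-f(x^*)\big]\,d\tau,\qquad \mathcal L_kf(x)=\frac{(-1)^k}{k!\,d^{k-1}}\,\mathbb E\,\nabla^k\Gamma f(x)\big[\nabla h(x,\zeta)^{\otimes k}\big].$$

**Lemma 10.** *Let $2\le\ell\le s$, $f\in\mathcal C^\ell$ and $\varphi=\Gamma f$. Then $\varphi\in\mathcal C^\ell$, $\varphi(x^*)=0$, $\nabla\varphi(x^*)=G^{-1}\nabla f(x^*)$, and $\mathcal L_kf\in\mathcal C^{\ell-k}$ for $2\le k<\ell$. For a multiplier run and $T<t\le n$,*
$$f(x_{t-1})=f(x^*)+\frac{\varphi(x_{t-1})-\varphi(x_t)}{\eta_t}+\sum_{k=2}^{\ell-1}\mathbb E[W^k]\,\rho_t^{2k-2}\,\mathcal L_kf(x_{t-1})+M_t+O_{L^1}(\rho_t^\ell),\tag{12}$$
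*where $M_t$ is a martingale difference and $M_t=-W_t\nabla\varphi(x^*)^\top\xi_t+O_{L^2}(\rho_t)$.*

**Proof.** Strong convexity gives $\|\Phi_\tau(x)-x^*\|\le e^{-\tau/K}\|x-x^*\|$ and $\|\nabla\Phi_\tau\|\le e^{-\tau/K}$. For $2\le k\le s$, the derivative $\nabla^k\Phi_\tau$ solves the linearized flow equation with zero initial value. Each forcing term is a bounded derivative of $\nabla H$ applied to at least two lower derivatives of $\Phi_\tau$. By induction the forcing is $O(e^{-2\tau/K})$, and variation of constants gives $\|\nabla^k\Phi_\tau\|\le Ce^{-\tau/K}$.

Differentiating under the integral now proves the claims about $\varphi$. The flow property gives
$$\nabla\varphi^\top\nabla H=f-f(x^*).$$
The claim about $\mathcal L_kf$ follows from the product rule, Assumption 1, and $\mathbb E\|\xi\|^k\le Cd^{k/2}\le Cd^{k-1}$.

For $t>T$, Lemma 9 gives $\|e_{t-1}\|_p+\|e_t\|_p\le C_p$ and $\|g_t\|_p\le C_p\sqrt d$. Taylor's theorem and Hölder's inequality yield
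$$\frac{\varphi(x_t)-\varphi(x_{t-1})}{\eta_t}=\sum_{k=1}^{\ell-1}\frac{(-1)^k\eta_t^{k-1}}{k!}\nabla^k\varphi(x_{t-1})[g_t^{\otimes k}]+O_{L^1}(\eta_t^{\ell-1}d^{\ell/2}),$$
and $\eta_t^{\ell-1}d^{\ell/2}\le\rho_t^\ell$. Let $M_t$ be the sum on the right minus its conditional mean. This gives (12).

The terms with $k\ge2$ contribute $O_{L^2}(\rho_t^2)$ to $M_t$. The term with $k=1$ contributes $-\nabla\varphi(x_{t-1})^\top(W_t\xi_t+m_t)$, where $\|m_t\|\le K(W_t+1)\|e_{t-1}\|$. Finally, $\xi_t$ is independent of the past and its covariance has bounded operator norm. Hence
$$\big\|(\nabla\varphi(x_{t-1})-\nabla\varphi(x^*))^\top\xi_t\big\|_2\le C\rho_t,$$
which proves the estimate of $M_t$. ∎

### A.3 Proof of Proposition 5

For $s=2$, use Proposition 4 and $\lambda_n=0$. For $s\ge4$ we have $\beta_{\rm on}=\alpha/2$ and $\mathcal P_s(d)\subset\mathcal P_4(d)$. It therefore suffices to treat $s\in\{3,4\}$.

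Since $\beta<\beta_{\rm on}$, both $T$ and $n\rho_n^s$ are smaller than $\sqrt n$ by a power of $n$. The indices $t\le T$ contribute $O_{L^1}(T)$ to both $\sum_tv^\top e_{t-1}$ and $\sum_tW_tu^\top\xi_t$, so they can be ignored.

For $t>T$, sum (12) with $f(x)=v^\top(x-x^*)$ and $\ell=s$. We handle the terms in turn.

- Since $\varphi(x_t)=u^\top e_t+O_{L^2}(\rho_t^2)$, the differences of $\varphi$ contribute $o_{L^2}(\sqrt n)$ by Lemma 9 and (11).
- By orthogonality of martingale differences, $\sum_tM_t=-\sum_tW_tu^\top\xi_t+O_{L^2}(\sqrt n\rho_n)$.
- The remainders, together with the term $k=3$ when $s=4$, have total $L^1$ norm at most $C\sum_{t>T}\rho_t^s\le C'(T+n\rho_n^s)\log n=o(\sqrt n)$.

It remains to treat $w\rho_t^2\mathcal L_2f(x_{t-1})$. Replace $\mathcal L_2f(x_{t-1})$ by $\mathcal L_2f(x^*)$. For $s=3$, this costs $O_{L^1}(\rho_t^3)$ per step, which has been accounted for. For $s=4$, a second-order Taylor bound and the last estimate of Lemma 9 show that it costs $O_{L^1}(\rho_t^2\sqrt{\eta_t}+\rho_t^4)$. Because $\beta<\alpha/2$ and $1/2<\alpha<1$,
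$$\sum_{t\le n}\rho_t^2\sqrt{\eta_t}\le Cd\,(1+n^{1-3\alpha/2})\log n=o(\sqrt n).$$
The proposition follows with $\lambda_n=\mathcal L_2f(x^*)\,n^{-1}\sum_{T<t\le n}\rho_t^2$. ∎

### A.4 Proof of Theorem 3(b)

Let $J=\lceil s/2\rceil$. For $j=1,\dots,J$, perform a multiplier run with $W\sim j\cdot\mathrm{Bernoulli}(1/j)$, so that $\mathbb EW^k=j^{k-1}$.

Call a smooth weight $\omega$, possibly depending on $n$, *admissible* if it is supported in $[1/2,\,3/4+O(1/n)]$ and each of its derivatives is bounded uniformly in $n$. For run $j$, put
$$S_j(\omega,f)=\frac1n\sum_t\omega(t/n)f(x_{t-1}),\qquad \bar\omega=\frac1n\sum_t\omega(t/n).$$
We claim that for admissible $\omega$, $1\le\ell\le s$ and $f\in\mathcal C^\ell$,
$$S_j(\omega,f)=\bar\omega f(x^*)+\sum_{l=1}^{\ell}c_l\,(j\rho_n^2)^l+O_{L^1}(n^{-1/2}+\rho_n^\ell),\tag{13}$$
with bounded deterministic coefficients $c_l$ that do not depend on $j$.

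For $\ell=1$, this follows from Lemma 9. For $\ell\ge2$, note that $T<n/2$ for large $n$. Multiply (12) by $\omega(t/n)/n$ and sum by parts to obtain
$$S_j(\omega,f)=\bar\omega f(x^*)+\frac{S_j(\tilde\omega,\Gamma f)}{n\eta_n}+\sum_{k=2}^{\ell-1}(j\rho_n^2)^{k-1}S_j(\omega_k,\mathcal L_kf)+O_{L^1}(n^{-1/2}+\rho_n^\ell).$$
Here $\omega_k(z)=z^{-\alpha(k-1)}\omega(z)$ and $\tilde\omega(z)=n[\psi(z)-\psi(z-1/n)]$, with $\psi(z)=z^\alpha\omega(z)$. These weights are admissible.

Apply the induction hypothesis to each $\mathcal L_kf$. The resulting errors have the required order because $\rho_n^{2k-2}\rho_n^{\ell-k}\le\rho_n^\ell$. This proves (13) up to the term containing $\Gamma f$.

Repeat the same step for $\Gamma f$. It belongs to $\mathcal C^\ell$ and vanishes at $x^*$, so it adds no constant term. Each repetition gains a factor $(n\eta_n)^{-1}=O(n^{\alpha-1})$. After a fixed number of repetitions the leftover term is $O_{L^1}(n^{-1/2})$, which proves (13).

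Now fix a smooth probability density $\omega$ supported in $[1/2,3/4]$. Let $\hat x^{(j)}$ be the average of the $x_{t-1}$ in run $j$, with weights proportional to $\omega(t/n)$, and set
$$\hat x=\sum_{j=1}^J(-1)^{j-1}\binom Jj\hat x^{(j)}.$$
These coefficients sum to one and annihilate $j^l$ for $1\le l<J$. Apply (13) with $f(x)=v^\top(x-x^*)$ and $\ell=s$. Since $\bar\omega\to1$ and $\rho_n^{2J}\le\rho_n^s$, we obtain $\mathbb E|v^\top(\hat x-x^*)|\le C_1L_n$, uniformly over problems and coordinates. By Markov's inequality, the interval $v^\top\hat x\pm C_1L_n/\gamma$ has coverage at least $1-\gamma$. ∎
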